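# A Square-Root Law for the Cost of Memory in Next Generation Reservoir Computing Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals for next generation reservoir computing (NGRC) are fitted on dependent windows. Discarding windows until the rest are independent multiplies the required length of the series by its memory. We determine how much of this cost is unavoidable. For $p$ polynomial features of a stationary Gaussian input with memory $m\le p^2$, the worst-case sample size at which parameter uncertainty stops affecting the next prediction interval is $p\sqrt m$, up to logarithmic factors. Independent features need order $p$ observations, and arbitrary $m$-dependent features need order $pm$. The lower bound uses quadratic features of repeatedly averaged white noise. At low noise it applies to every prediction set with valid coverage. The matching upper bound needs no assumption on the spectral density or on the conditioning of the features. It rests on a Turán-type inequality for random determinants.

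## 1 Introduction

A forecaster for a system with memory is trained on one trajectory and used at the end of that trajectory. The width of its prediction interval depends on how well the observed states determine the fitted function at the next state. This is an extrapolation problem, which averages over the training rows need not describe.

NGRC fits a linear readout on polynomial features of delayed observations [2]. Popa, Basu and Wells [1] compare Bayesian and conformal intervals for this readout, and two parts of their analysis concern the amount of data required. In fixed dimension they prove that the parameter-uncertainty term of the Bayesian width vanishes. They note that its average over the fitted rows is $d_{\rm eff}/n$, where $d_{\rm eff}\le p$ is the effective dimension. In growing dimension they handle dependence by retaining only well-separated windows, which for quadratic features takes a series of length $p^{3/2}$. For memory $m$, these two arguments suggest the sample sizes $p$ and $pm$. We show that the worst case lies at their geometric mean.

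First, we construct $m$-dependent Gaussian inputs on which the next interval is inflated by a factor $\exp(cp^2m/n^2)$. This holds for small ridge penalties when $\max(p,m)\le n\ll pm/\log n$. The construction has exactly the marginal feature law of the quadratic benchmark in [1], and no method with valid coverage avoids the inflation. A second version uses the standard NGRC features of a scalar series.

Second, we bound the parameter-uncertainty term at the next origin by the *square* of the effective dimension divided by $n$, up to a logarithm. The bound covers all polynomial features of bounded degree of a stationary Gaussian process.

Third, we apply this bound to the most recent block of data, with the earlier blocks acting as a ridge penalty. The result matches the lower bound up to one logarithm, jointly in sample size, dimension, memory and penalty. When the memory is of the order of the number of delays, length $p^{5/4}$ suffices, up to a logarithmic factor, for parameter uncertainty to vanish.

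## 2 Background

### 2.1 Leverage and Interval Width

For independent designs, Mourtada [3] expresses the minimax risk of linear regression through the leverage of a new point. For dependent designs, the usual tool is the telescoping identity between leverages and Gram determinants, as in Lai and Wei [4]. It gives a bound of order $(p/n)\log(1+1/\lambda)$, which diverges as the penalty $\lambda$ tends to zero. Chen, Qian, Rakhlin and Zhivotovskiy [5] show that the related self-normalized bounds have no nontrivial scale-invariant version for general covariates in dimension above one.

### 2.2 Regression with Temporally Dependent Data

For mixing data, least squares attains the independent-sample rate after a burn-in of order dimension times mixing time, in well-specified models [6]. Ziemann, Tu, Pappas and Matni [7] treat misspecified models and also require such a burn-in. These results measure error under the stationary law, whereas we study the next forecast origin.

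The closest earlier rate is due to Tu, Frostig and Soltanolkotabi [8]. For $B\lesssim p$ independent trajectories of length $T$, they prove a lower bound $p^2/(B^2T)$ on the risk along a fresh trajectory. With $B=n/m$ and $T=m$, this is our exponent $p^2m/n^2$. Their example is a marginally unstable linear system, and their matching upper bound assumes diagonalizable linear dynamics. Our setting has one stationary trajectory and nonlinear features, and our upper bound assumes no model for the dynamics.

### 2.3 Extrapolation Inequalities

Turán's method controls a sum of $j$ exponentials outside an interval, uniformly in its frequencies. The resulting endpoint leverage is of order $j^2$; see Erdélyi [9], and Zhang [10] for sharp exterior bounds. A path of a polynomial Gaussian feature can contain arbitrarily many frequencies, so these results do not apply directly. We prove an analogue for determinants by rescaling the spectral variables at random. That step is inspired by the isolation lemma [11] and by the exponential perturbations of Kalai and Vempala [12].

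## 3 Method

### 3.1 NGRC Features and Memory

Let $(G_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian process in $\mathbb R^d$. Put $r_t=\phi(G_t)$, where $\phi:\mathbb R^d\to\mathbb R^p$ is a polynomial map of degree at most $q$. Write $\beta(h)$ for the absolute-regularity coefficient between $(G_t)_{t\le0}$ and $(G_t)_{t\ge h}$. The input is *$m$-dependent* if $\beta(m+1)=0$.

The lower bound uses the two quadratic maps of [1].

- **Isotropic benchmark.** Here $G_t\sim N(0,I_d)$. The features are $G_{t,l}$, $(G_{t,l}^2-1)/\sqrt2$ and $G_{t,l}G_{t,l'}$ for $l<l'$. Thus $p=d(d+3)/2$ and $\mathbb E r_tr_t^\top=I_p$.
- **Scalar NGRC.** Here $G_t=(x_t,\dots,x_{t-d+1})$ for a stationary Gaussian series of unit variance. The features are all $p=(d+1)(d+2)/2$ monomials of degree at most two.

In both cases $\mathbb E\|r_t\|^2\le3p$.

### 3.2 Interval Width at the Next Forecast Origin

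Put $X_n=\sum_{t=1}^nr_tr_t^\top$, and define
$$
\ell_n(\lambda)=r_{n+1}^\top(X_n+n\lambda I)^{-1}r_{n+1},\qquad
d_{\rm eff}=\operatorname{tr}\{X_n(X_n+n\lambda I)^{-1}\}.
$$
Let $\ell_n(0)\in[0,\infty]$ be the increasing limit as $\lambda\downarrow0$. With noise scale $\sigma$, the Bayesian ridge interval at origin $n+1$ has width
$$
2z_{1-\alpha/2}\,\sigma\sqrt{1+\ell_n(\lambda)} .
$$
Parameter uncertainty is therefore negligible exactly when $\ell_n(\lambda)\to0$. At $\lambda=0$ this is the least-squares interval. Under a linear model with independent Gaussian noise, it is valid for every readout.

## 4 Theory

Both bounds are expressed through
$$
\mathcal L=\min\Big\{p,\ \frac{pm}{n},\ \log\Big(1+\frac1\lambda\Big)\Big\},
$$
where the last entry is infinite at $\lambda=0$. Constants depend only on their subscripts.

### 4.1 Lower Bound for Quadratic NGRC Features

The example is white noise passed $L$ times through a moving average of length $b$. Let $\kappa$ be the $L$-fold convolution of the uniform distribution on $\{0,\dots,b-1\}$, and set
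$$
g_t=\|\kappa\|_2^{-1}\sum_u\kappa(u)\,\xi_{t-u},\qquad \xi_u\overset{\rm i.i.d.}{\sim}N(0,1). \tag{1}
$$
In the benchmark, the coordinates of $G$ are independent copies of $g$. In scalar NGRC, $x=g$.

**Theorem 1 (Lower bound).** *Let $n\ge p$, $m\ge1$ and $\lambda\ge0$.*

*(a) In the isotropic benchmark, let $\delta\in(0,1)$ and suppose $\mathcal L\ge C_\delta\log n$. For suitable $b$ and $L$, the input is $m$-dependent and*
$$
\mathbb P\Big\{\log(1+\ell_n(\lambda))\ge c_\delta\frac{p\mathcal L}{n}\Big\}\ge1-\delta .
$$

*(b) In scalar NGRC, suppose $\mathcal L\ge Cd\log n$. For suitable $b$ and $L$, the input is $m$-dependent and*
$$
\mathbb P\Big\{\log(1+\ell_n(\lambda))\ge c\,\frac{p\mathcal L}{n}\Big\}\ge c .
$$

Appendix A.2 contains the proof, which takes $b\asymp n/p$ and $L\asymp\mathcal L$. Up to an error exponentially small in $L$, the first $n$ rows span only half of the feature space. A constant multiple of $n$ rows spans all of it. The log Gram determinant must therefore gain order $pL$ in order $n$ steps.

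The inflation is not peculiar to the Bayesian interval. As in the random-effects model of [1], let $y_t=r_t^\top w_0+\varepsilon_t$ with $w_0\sim N(0,s^2I_p/p)$ and i.i.d. $\varepsilon_t\sim N(0,\sigma^2)$. The readout, noise and input are mutually independent.

**Corollary 1 (All prediction sets).** *Take $\lambda=\sigma^2p/(ns^2)$ in Theorem 1(a). Let $\mathcal C$ be any prediction set computed from $G_1,\dots,G_{n+1}$ and $y_1,\dots,y_n$ with $\mathbb P(y_{n+1}\in\mathcal C)\ge1-\alpha$. With probability at least $1-\alpha-2\delta$, its Lebesgue measure satisfies*
$$
|\mathcal C|\ge\delta\sigma\exp\{c_\delta p\mathcal L/(2n)\}.
$$

For example, take $m=d$, $n=\lceil p^{9/8}\rceil$ and $\sigma^2/s^2\le e^{-p^{3/8}}$. Then $d_{\rm eff}/n\le p^{-1/8}\to0$, and independent inputs would give width $2z_{1-\alpha/2}\sigma(1+o_{\mathbb P}(1))$. On our input, the bound in Corollary 1 is of order $\sigma\exp(c_\delta p^{1/4})$. This covers split, weighted and adaptive conformal methods whenever they attain their nominal coverage.

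### 4.2 Effective Dimension at the Next Forecast Origin

Let $e_j(X)$ be the $j$th elementary symmetric polynomial of the eigenvalues of $X$. The next two results hold for every stationary Gaussian input and every $\phi$ of degree at most $q$.

**Lemma 1 (Growth of Gram minors).** *If $j\ge1$, $n\ge16j$ and $n_0=\lfloor15n/16\rfloor$, then*
$$
\mathbb E\,e_j(X_n)\le\exp\{C_qj^2\log(2jd)\}\;\mathbb E\,e_j(X_{n_0}).
$$

**Theorem 2 (Squared effective dimension).** *For $\lambda>0$, $1\le K\le n/32$ and $x>0$,*
$$
\mathbb P\{\log(1+\ell_n(\lambda))>x\}\le\mathbb P(d_{\rm eff}>K)+\frac{C_qK^2\log(2Kd)}{nx}.
$$

Appendices A.3 and A.4 contain the proofs. Theorem 1 with $m=n$ and small $\lambda$, compared with the case $K=p$, shows that no smaller power of $K$ is possible.

### 4.3 The Square-Root Law

A block of length $m$ carries, on average, about a fraction $m/n$ of the $p$ fitted dimensions. Theorem 2 applied within that block gives $(pm/n)^2/m=p^2m/n^2$. The next theorem makes this precise.

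**Theorem 3 (Matching upper bound).** *Let $\phi$ have degree at most $q$, scaled so that $\mathbb E\|r_0\|^2\le3p$. Let $m\ge1$, $\lambda\ge0$, $\delta\in(0,1)$ and $n\ge256p/\delta$. With probability at least $1-\delta-p\,\beta(m+1)$,*
$$
\log(1+\ell_n(\lambda))\le\frac{C_q}{\delta^3}\,\frac{p(1+\mathcal L)}{n}\,\log(2pd).
$$

**Corollary 2 (Sample-size threshold).** *Let $p\to\infty$, with $n\ge p$ and $\log^2p\ll m\le p^2$.*

*(a) If $n\gg p\sqrt{m\log p}$, then $\ell_n(0)\to0$ in probability, uniformly over $m$-dependent inputs, in both quadratic models.*

*(b) If $n=O(p\sqrt m)$, this convergence fails in the isotropic benchmark. It also fails in scalar NGRC when $m\gg p\log^2p$.*

Both results are proved in Appendix A.5. For $m\asymp d\asymp\sqrt p$, a series of length $n\gg p^{5/4}\sqrt{\log p}$ suffices when all windows are used. In the benchmark, the exponent $5/4$ cannot be lowered.

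**Why the feature structure is needed.** Without a restriction on the features, the cost $pm$ of thinning is optimal.

**Proposition 1 (Arbitrary features).** *Every stationary $m$-dependent sequence $r_t\in\mathbb R^p$ satisfies $\mathbb E\min\{1,\ell_n(0)\}\le2p(m+1)/n$. Conversely, for every $x<\infty$, the supremum of $\mathbb P\{\ell_n(0)>x\}$ over bounded sequences of this kind is at least $1-e^{-pm/(n+m)}$.*

**Limitations.** The two sample sizes in Corollary 2 differ by $\sqrt{\log p}$. For scalar NGRC we prove sharpness only when $m\gg p\log^2p$, and only with constant probability. A polynomial gap between $\log(1+\ell_n(\lambda))$ and $p/n$ requires a superpolynomially small penalty, as Theorem 3 shows. In Corollary 1 this means low noise. Our examples contradict no theorem of [1], whose growing-dimension width formulas keep $\lambda$ fixed and whose effective-dimension identity concerns fitted rows.

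## 5 Conclusion

The condition $d_{\rm eff}/n\to0$ does not control the next prediction interval, even for isotropic quadratic features of a Gaussian input with finite memory. Thinning to independent windows controls it but requires more data than necessary. The worst-case cost of memory is $\sqrt m$, up to logarithms. It remains open whether the logarithm in Theorem 3 can be removed, and whether the square-root law is sharp for scalar NGRC with shorter memory.

## Appendix A. Proofs and Technical Results

Notation introduced within a proof is local to that proof.

### A.1 Standard Tools

**Leverage and determinants.** For $\mu>0$, put $Y_t=\log\{1+r_{t+1}^\top(X_t+\mu I)^{-1}r_{t+1}\}$. Then
$$
\sum_{t=u}^{v-1}Y_t=\log\det(X_v+\mu I)-\log\det(X_u+\mu I). \tag{2}
$$
Deleting $r_1$ can only increase $Y_{t+1}$, and by stationarity it produces a variable distributed as $Y_t$. Hence $Y_t$ is stochastically nonincreasing in $t$. We also use
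$$
r^\top(X_n+\mu I)^{-1}r=\sup_{w\ne0}\frac{(w^\top r)^2}{w^\top(X_n+\mu I)w}
=\min_{c\in\mathbb R^n}\Big\{\|c\|^2+\frac1\mu\Big\|r-\sum_tc_tr_t\Big\|^2\Big\}. \tag{3}
$$

**Gaussian polynomials.** Let $P\ge0$ be a polynomial of degree at most $D$ in a Gaussian vector, with $\mathbb EP>0$. Carbery and Wright [13, Theorem 8] give $\mathbb P(P\le\epsilon\,\mathbb EP)\le CD\epsilon^{1/D}$. Integration yields
$$
\mathbb E\log^+(\mathbb EP/P)\le CD\log(2D). \tag{4}
$$

Next let $P$ be any real polynomial of degree at most $D$ in independent standard Gaussians, with degree-$D$ part $P_D$. By the Hermite expansion, $\mathbb EP^2$ is at least the sum of the squared coefficients of $P_D$. Cauchy–Schwarz then gives, for every complex vector $\zeta\ne0$,
$$
\mathbb EP^2\ge|P_D(\zeta)|^2/\|\zeta\|^{2D}. \tag{5}
$$

**Coefficient norms.** Let $P\not\equiv0$ be a complex polynomial of degree at most $D$ in $M$ variables. Write $|P|_1$ for the sum of the moduli of its coefficients. If $z$ has fixed moduli $|z_l|\ge1$ and independent uniform phases, then
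$$
\mathbb E\log|P(z)|\ge\log|P|_1-D\log(M+1). \tag{6}
$$
This is a form of Mahler's inequality [14]. To verify it, rescale to unit moduli and put $\mathcal M(P)=\exp\mathbb E\log|P(z)|$. Write $P=\sum_kP_kz_M^k$. The one-variable inequality, integrated over the other phases, gives $\mathcal M(P_k)\le\binom Dk\mathcal M(P)$. By induction $|P_k|_1\le M^{D-k}\mathcal M(P_k)$, and summing over $k$ proves (6).

If $M$ is even and $Z$ is a standard complex Gaussian vector in $\mathbb C^{M/2}$, then
$$
(2MD)^{-CD}|P|_1\le\|P(Z,\bar Z)\|_{L^2}\le(2MD)^{CD}|P|_1. \tag{7}
$$
Indeed, passing to real and imaginary parts changes the coefficient norm by at most $2^D$ in either direction. Passing to normalized Hermite polynomials changes it by at most $D^{2D}$. The $\ell^1$ and $\ell^2$ norms of the resulting coefficients differ by at most $(M+1)^{D/2}$.

**Polynomial extrapolation.** The monic orthogonal polynomial of degree $i$ on $\{1,\dots,T\}$ has squared norm $\prod_{u=-i}^i(T+u)$, times a factor depending only on $i$ [15, §2.8]. Take the ratio of the Gram determinants for $T+1$ and $T$ points. For $T\ge j$, this gives $c\in\mathbb R^T$ such that $f(T+1)=\sum_uc_uf(u)$ for all polynomials $f$ of degree below $j$, and
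$$
1+\|c\|^2=\prod_{i=0}^{j-1}\frac{T+i+1}{T-i}\le\exp\Big(\frac{j^2}{T+1-j}\Big). \tag{8}
$$

**Coupling.** By Berbee's lemma [16], $B$ blocks at successive distances at least $h$ can be coupled to independent copies with failure probability at most $(B-1)\beta(h)$.

### A.2 The Lower Bound

Fix $A=\lceil2e^{16}\rceil$ and $c_0=1/(160A)$. Let $C_0$ be a sufficiently large absolute constant.

**Lemma 2.** *Let $d\ge2$, $n\ge p$, and let $L\le p/16$ be an integer. Assume $L\ge C_0\log n$ in the benchmark, or $L\ge C_0d\log n$ in scalar NGRC. Use (1) with $a=\lceil8n/p\rceil$ and $b=Aa$. Then $G$ is $bL$-dependent, $bL\le9AnL/p$, and for $\lambda\le e^{-21L}$,*
$$
\mathbb P\{\log(1+\ell_n(\lambda))\ge c_0pL/n\}\ge c_0 .
$$

*Proof.* The series $g$ is $(b-1)L$-dependent, and delays add at most $d-1\le L$ to this range. Also $8\le a\le9n/p$, so $aL\le n$. Set $\mu=e^{-20L}\ge n\lambda$ and $F(t)=\mathbb E\log\det(X_t+\mu I)$. It suffices to bound $Y_n$ from below.

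*Step 1: local approximation.* The generating function of $\kappa$ is $b^{-L}(1-z^b)^L/(1-z)^L$, and $\|\kappa\|_2^2\ge1/(bL)$. Hence the forward difference $\nabla^Lg$ has standard deviation at most $(2/b)^L\sqrt{bL}$.

On an interval of $aL$ integers starting at $t_0$, let $\tilde g$ be the polynomial of degree below $L$ that interpolates the first $L$ values. Newton's formula gives
$$
g_{t_0+u}-\tilde g_{t_0+u}=\sum_{v=0}^{u-L}\binom{u-1-v}{L-1}\nabla^Lg_{t_0+v}.
$$
The weights sum to $\binom uL\le(ea)^L$. The error therefore has variance at most $(2e/A)^{2L}bL\le Ane^{-30L}$.

Apply this to each coordinate of $G$, and put $\tilde r_t=\phi(\tilde G_t)$. On the interval, $\tilde r_t$ is a polynomial in $t$ of degree below $2L$. Cauchy–Schwarz and Gaussian fourth moments give
$$
\mathbb E\|r_t-\tilde r_t\|^2\le CpAne^{-30L}\le e^{-29L}. \tag{9}
$$

*Step 2: the determinant at time $n$ is small.* Cover $\{1,\dots,n\}$ by $\lceil n/(aL)\rceil$ disjoint intervals of length $aL$. The vectors $\tilde r_t$ span a space of dimension at most $2n/a+2L\le p/2$. Choose an orthonormal basis with $\lceil p/2\rceil$ vectors orthogonal to that space. Hadamard's inequality gives
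$$
\det(X_n+\mu I)\le\Big(\mu+\sum_{t=1}^n\|r_t-\tilde r_t\|^2\Big)^{\lceil p/2\rceil}(\mu+\operatorname{tr}X_n)^{\lfloor p/2\rfloor}.
$$
By (9) and Jensen's inequality,
$$
F(n)\le\tfrac p2\log(2\mu)+\tfrac p2\log(1+3np)\le-8pL .
$$

*Step 3: a later determinant is larger.* Put $N=32pb$, so that $n<N\le288An$. Let $R^\circ$ be the $N\times p$ feature matrix with each feature replaced by its leading term, viewed as a polynomial in the noise variables. Let $D\le2p$ be the sum of the column degrees. Applying (5) to each maximal minor and using Cauchy–Binet,
$$
\mathbb E\det X_N\ge\|\zeta\|^{-2D}\det\{R^\circ(\zeta)^*R^\circ(\zeta)\}. \tag{10}
$$

To choose $\zeta$, take a prime $Q\in(d,2d]$ and the Erdős–Turán set [17]
$$
\gamma_l=2Ql+(l^2\bmod Q),\qquad0\le l\le d.
$$
The sums $\gamma_l+\gamma_{l'}$, $l\le l'$, are distinct, with $\gamma_0=0$ and $\gamma_l<8d^2\le16p$. Put $\omega_l=2\pi\gamma_l/N\le\pi/b$. The $(d+1)(d+2)/2$ sequences $e^{\mathrm i(\omega_l+\omega_{l'})t}$ are then orthogonal on $\{1,\dots,N\}$.

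For $l\ge1$, the Fourier transform of $\kappa$ satisfies
$$
|\hat\kappa(\omega_l)|=\Big|\frac{\sin(b\omega_l/2)}{b\sin(\omega_l/2)}\Big|^L\ge(2/\pi)^L .
$$
So a complex input of modulus at most $(\pi/2)^L$ in (1) produces the output $e^{\mathrm i\omega_lt}$. In the benchmark, choose $\zeta$ so that $G_{t,l}=e^{\mathrm i\omega_lt}$. In scalar NGRC, choose it so that $x_t=\sum_{l=1}^de^{\mathrm i\omega_lt}$. Since $2\log(\pi/2)<1$, both choices satisfy
$$
\|\zeta\|^2\le d^3(N+bL+d)(\pi/2)^{2L}\le e^L .
$$

In the benchmark, the determinant on the right of (10) equals $N^p2^{-d}\ge1$. In scalar NGRC, $G_t=V(e^{\mathrm i\omega_lt})_{l=1}^d$ for a Vandermonde matrix $V$ whose nodes are at least $1/N$ apart. The features are the quadratic monomials in $(1,G_t)$. The map that $1\oplus V$ induces on these monomials has determinant $(\det V)^{d+2}$. The determinant in (10) is therefore
$$
N^p|\det V|^{2(d+2)}\ge N^{-d(d-1)(d+2)}\ge N^{-2pd}\ge e^{-pL}.
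$$

Thus $\mathbb E\det X_N\ge e^{-3pL}$ in both models. Since $\det X_N$ has degree at most $4p$, (4) gives $F(N)\ge-4pL$. Put $y=pL/n$. By (2) and stochastic monotonicity,
$$
\mathbb EY_n\ge\frac{F(N)-F(n)}{N}\ge\frac{y}{72A}.
$$

*Step 4: the growth is not carried by rare events.* Use Step 1 on the $aL$ times ending at $n+1$, and let $E$ be the sum of $\|r_t-\tilde r_t\|^2$ over those times. Take $c$ from (8) with $T=aL-1$ and $j=2L$. It extrapolates $\tilde r$ exactly, and
$$
\log(1+\|c\|^2)\le\frac{4L}{a-2}\le y .
$$
By (3) and Cauchy–Schwarz, $e^{Y_n}\le(1+\|c\|^2)(1+E/\mu)$. Hence $Y_n\le y+E/\mu$.

By (9), $\mathbb EE/\mu\le e^{-8L}$. Since $y\ge e^{-L}$, it follows that
$$
\mathbb E\min(Y_n,y)\ge\frac{y}{72A}-e^{-8L}\ge2c_0y .
$$
The left side is at most $c_0y+y\,\mathbb P(Y_n\ge c_0y)$, which proves the lemma. ∎

**Proof of Theorem 1.** For (a), put $K=\lceil c_0^{-1}\log(1/\delta)\rceil$, $d'=\lfloor d/K\rfloor$, $p'=d'(d'+3)/2$ and
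$$
L=\lfloor\mathcal L/(36AK^2)\rfloor .
$$
Since $p\ge\mathcal L\ge C_\delta\log n$, a large $C_\delta$ ensures $d'\ge2$, $p'\ge p/(4K^2)$ and $L\ge C_0\log n$. The three entries of $\mathcal L$ give, respectively, $L\le p'/16$, $9AnL/p'\le m$ and $\lambda\le e^{-21L}$.

Generate all $d$ coordinates with the parameters of Lemma 2 for $(n,p',L)$. Choose $K$ disjoint groups of $d'$ coordinates. Each group generates a subset of the features, and the leverages computed from these subsets are independent. By the supremum in (3), $\ell_n(\lambda)$ is at least each of them. So $\log(1+\ell_n(\lambda))\ge c_0p'L/n$ with probability at least $1-(1-c_0)^K\ge1-\delta$.

For (b), apply Lemma 2 directly with $L=\lfloor\mathcal L/(9A)\rfloor$. ∎

**Proof of Corollary 1.** Given the observations, $y_{n+1}$ is Gaussian with variance $\sigma^2(1+\ell_n(\lambda))$. On the event in Theorem 1(a), its conditional density is at most $\sigma^{-1}e^{-c_\delta p\mathcal L/(2n)}$. Put $v=\delta\sigma e^{c_\delta p\mathcal L/(2n)}$. On that event, a set of measure below $v$ has conditional coverage at most $\delta$. Therefore $1-\alpha\le\mathbb P(|\mathcal C|\ge v)+2\delta$. ∎

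### A.3 A Turán-Type Inequality for Determinants

Let $\Pi_\tau$ be the law on $\mathbb C^M$ under which all phases and moduli are independent, the phases are uniform, and each $\log|z_l|$ is exponential with mean $\tau$. This law is invariant under diagonal unitary matrices.

**Lemma 3 (Stability under rotation).** *Let $P\not\equiv0$ be a vector-valued polynomial of degree at most $D$, and let $U$ be diagonal and unitary. If $z\sim\Pi_\tau$ with $\tau\ge2$, then*
$$
\mathbb E\,\big|\log\|P(Uz)\|-\log\|P(z)\|\big|\le8D/\tau .
$$

*Proof.* Up to an additive constant, $\log\|v\|$ is the average of $\log|\theta^*v|$ over complex unit vectors $\theta$. We may therefore assume that $P$ is scalar.

First let $M=1$ and $P(z)=z-\zeta$ with $\zeta\ne0$. Put $x=\log|z/\zeta|$. Given $|z|$,
$$
\log|z-\zeta|=\log\max(|z|,|\zeta|)+\log|1-e^{-|x|+\mathrm i\vartheta}|
$$
with $\vartheta$ uniform. By Parseval, the last term has mean square $\frac12\sum_{k\ge1}e^{-2k|x|}/k^2\le e^{-2|x|}$. The density of $x$ at $u$ is at most $\tau^{-1}\mathbb P(x>u)\le\tau^{-1}e^{|u|/2}\,\mathbb P(x>0)$. Hence
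$$
\mathbb E\,\big|\log|Uz-\zeta|-\log|z-\zeta|\big|\le2\,\mathbb Ee^{-|x|}\le\frac8\tau\,\mathbb P(|z|>|\zeta|).
$$
The final bound also holds for $\zeta=0$, when the left side vanishes.

For general $P$, rotate one coordinate at a time and use invariance. Conditionally on the other coordinates, factor $P$ as a polynomial in $z_l$. The total is at most $(8/\tau)\sum_l\mathbb EJ_l$, where $J_l$ counts the roots in the $l$th variable with modulus below $|z_l|$.

The argument principle gives $\mathbb EJ_l=\mathbb E[z_l\partial_lP/P]$. This expectation is absolutely convergent. Indeed, $\mathbb E|z_l/(z_l-\zeta)|$ is bounded in $\zeta$, because $(\log|z_l|,\arg z_l)$ has a bounded density.

Finally, $\sum_lz_l\partial_lP/P$ is the logarithmic derivative of $w\mapsto P(wz)$ at $w=1$. Averaging over a common phase shows that its expectation is the mean number of roots of this polynomial in the unit disc. That number is at most $D$. ∎

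**Lemma 4 (Extrapolation at a random point).** *Let $f=(f_1,\dots,f_j):\mathbb C^M\to\mathbb C^j$ have degree at most $q$, and let $V$ be diagonal and unitary. Suppose that none of the polynomials*
$$
W_k(z)=\det[f_l(V^uz)]_{0\le u<k,\ 1\le l\le k},\qquad1\le k\le j,
$$
*vanishes identically. For $z\sim\Pi_{2j}$, there are random coefficients $c_u$ such that*
$$
f(V^{2j-1}z)=\sum_{u=0}^{j-1}c_uf(V^uz),\qquad\mathbb E\log^+\sum_u|c_u|\le Cqj\log(2j).
$$

*Proof.* Regard each $f_l$ as the sequence $u\mapsto f_l(V^uz)$, and put $\mathcal V_k=\operatorname{span}(f_1,\dots,f_k)$. Almost surely $W_k(V^vz)\ne0$ for all $k$ and all integers $v$. Every sequence $y$ then has a unique interpolant $I_{k,v}y\in\mathcal V_k$ on $\{v,\dots,v+k-1\}$. Set $I_{0,v}=0$ and $W_0=1$.

For $0\le k<j$, let $a_k\in\mathbb C^{k+1}$ be the coefficient vector of the functional $A_ky=(y-I_{k,0}y)(k)$. Define
$$
\rho_k=A_kf_{k+1}=W_{k+1}/W_k,\qquad N_k=(f_{k+1}-I_{k,0}f_{k+1})/\rho_k .
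$$
Thus $N_k$ is the element of $\mathcal V_{k+1}$ that vanishes on $\{0,\dots,k-1\}$ and equals one at $k$. Since $I_{k+1,0}y-I_{k,0}y=(A_ky)N_k$,
$$
y=\sum_{k=0}^{j-1}(A_ky)N_k\qquad\text{for all }y\in\mathcal V_j. \tag{11}
$$
Choose a power of two $T\in[2j,4j)$. Put $\|y\|_*^2=\sum_{u=0}^{T-1}|y(u)|^2$, $\nu_k=\|N_k\|_*$ and $\nu_{-1}=1$. Evaluating (11) at $2j-1$ gives coefficients with
$$
\sum_u|c_u|\le j^{3/2}\max_{0\le k<j}\|a_k\|\nu_k. \tag{12}
$$

For a function $F$ of $z$, write $F^{[v]}(z)=F(V^vz)$. This moves the time origin to $v$. For positive $F$, put $\Omega_v(F)=|\log F^{[v]}-\log F|$. Call $F$ *admissible* if $F=\|P\|/|Q|$ for nonzero polynomials $P,Q$ of degree at most $2qj$. By Lemma 3, every admissible $F$ satisfies
$$
\mathbb E\,\Omega_v(F)\le16q. \tag{13}
$$
By Cramer's rule, $\|a_k\|$, $|\rho_k|$ and $\nu_k$ are admissible.

*The functionals.* For $k\le j-2$,
$$
a_{k+1}=(0,a_k^{[1]})-(\rho_k^{[1]}/\rho_k)\,(a_k,0),
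$$
because the right side annihilates $\mathcal V_{k+1}$ and has last entry one. Hence
$$
\log\|a_{k+1}\|\le\log\|a_k\|+\log2+\Omega_1(\|a_k\|)+\Omega_1(|\rho_k|). \tag{14}
$$

*The basis functions.* Fix $k$ and take $y=f_{k+1}$. Let $y_v$ equal $y$ at times $u<v$ and equal $I_{k,v}y$ at times $u\ge v$. For $v\ge1$, put $x_v=y_v-y_0$. This sequence vanishes at negative times, and $x_v(k)=\rho_k\ne0$. Its entries have common denominator $W_kW_k^{[v]}$ and numerators of degree at most $q(2k+1)$. So $\|x_v\|_*$ is admissible.

The identity $x_{2v}(u)=x_v(u)+x_v^{[v]}(u-v)$ gives
$$
\log\|x_{2v}\|_*\le\log\|x_v\|_*+\log2+\Omega_v(\|x_v\|_*).
$$
We iterate this from $v=1$ to $v=T/2$. At the top, $x_T=\rho_kN_k$ on $\{0,\dots,T-1\}$, so $\|x_T\|_*=|\rho_k|\nu_k$.

At the bottom, suppose first that $k\ge1$. Then $x_1(0)=0$, and on $u\ge1$ the sequence $x_1$ agrees with $I_{k,1}y-I_{k,0}y$. That element of $\mathcal V_k$ vanishes on $\{1,\dots,k-1\}$ and equals $\rho_k$ at $k$, so it is $\rho_kN_{k-1}^{[1]}(u-1)$. Thus $\|x_1\|_*\le|\rho_k|\nu_{k-1}^{[1]}$. The same bound holds for $k=0$, when $x_1$ is supported at zero. Therefore
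$$
\log\nu_k\le\log\nu_{k-1}+\Omega_1(\nu_{k-1})+\sum_{v=1,2,4,\dots,T/2}\{\log2+\Omega_v(\|x_v\|_*)\}. \tag{15}
$$

The increments in (14) and (15) are nonnegative, and $\|a_0\|=\nu_{-1}=1$. Their sum over all $k$ therefore bounds $\max_k\log(\|a_k\|\nu_k)$. By (13), this sum has mean at most $Cqj\log(2j)$. Now apply (12). ∎

**Lemma 5 (Determinant inequality).** *Let $\psi:\mathbb R^d\to\mathbb R^j$ have degree at most $q$. For $t\in\mathbb Z^j$, put $\Delta_t=\det(\psi(G_{t_1}),\dots,\psi(G_{t_j}))$. Let $\mathcal I=\{j,\dots,2j-1\}^j$, and let $i\circ h$ denote the coordinatewise product. For every $h\in(\mathbb Z\setminus\{0\})^j$,*
$$
\mathbb E\Delta_t^2\le\exp\{C_qj^2\log(2jd)\}\max_{i\in\mathcal I}\mathbb E\Delta_{t-i\circ h}^2 .
$$

*Proof.* *Step 1: finitely many frequencies.* The statement involves $G$ at no more than $j(j+1)$ times. Consider the covariance matrices, at those times, of the processes $\operatorname{Re}(Zve^{\mathrm i\omega u})$. Here $v\in\mathbb C^d$ is a unit vector and $Z$ is standard complex Gaussian. These matrices form a compact set of constant positive trace, so the convex cone they generate is closed. By the spectral representation, it contains the covariance matrix of $G$ at those times.

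By Carathéodory's theorem, we may replace $G$ by a sum of at most $\{dj(j+1)\}^2$ independent multiples of such processes. Then $\psi(G_u)=f(U^u(Z,\bar Z))$, where $Z$ is now a standard complex Gaussian vector, $U$ is diagonal and unitary, and $f$ has degree at most $q$. Put
$$
P_t(z)=\det(f(U^{t_1}z),\dots,f(U^{t_j}z)).
$$
By (7), it suffices to prove
$$
|P_t|_1\le\exp\{Cqj^2\log(2jd)\}\max_{i\in\mathcal I}|P_{t-i\circ h}|_1. \tag{16}
$$

*Step 2: nondegeneracy.* Introduce variables $z'_1,\dots,z'_j$, let $U$ multiply $z'_l$ by $e^{\mathrm il}$, and replace $f_l$ by $f_l+\epsilon z'_l$. For $V=U^{h_a}$, the coefficient of $z'_1\cdots z'_k$ in $W_k$ is $\epsilon^k$ times a nonzero Vandermonde determinant. Both sides of (16) are continuous in $\epsilon$. We may therefore assume the hypothesis of Lemma 4 for each $U^{h_a}$. The total number $M$ of variables satisfies $\log(M+1)\le C\log(2jd)$.

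*Step 3: expansion.* Assume $P_t\not\equiv0$ and draw $z\sim\Pi_{2j}$. For each $a$, apply Lemma 4 with $V=U^{h_a}$ at the point $U^{t_a-(2j-1)h_a}z$. This gives
$$
f(U^{t_a}z)=\sum_{u=j}^{2j-1}c_{a,u}f(U^{t_a-uh_a}z).
$$
By multilinearity of the determinant,
$$
\log|P_t(z)|\le\sum_{a=1}^j\log^+\sum_u|c_{a,u}|+qj\max_l\log|z_l|+\log\max_{i\in\mathcal I}|P_{t-i\circ h}|_1 .
$$
The first two terms on the right have means at most $Cqj^2\log(2j)$ and $2qj^2(1+\log M)$. By (6), the left side has mean at least $\log|P_t|_1-qj\log(M+1)$. This proves (16). ∎

### A.4 The Effective-Dimension Bound

**Proof of Lemma 1.** Assume $j\le p$, and let $\psi$ consist of $j$ coordinates of $\phi$. The set $H=\mathbb Z\cap[n/(16j),n/(8j)]$ has at least $n/(32j)$ elements. Given $t\in\{1,\dots,n\}^j$, let $h_a$ range over $H$ if $t_a>n/2$, and over $-H$ otherwise. Then $t-i\circ h\in\{1,\dots,n_0\}^j$ for all $i\in\mathcal I$.

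In Lemma 5, bound the maximum by the sum and average over $h$. For each $i$, the map $h\mapsto t-i\circ h$ is injective. Hence
$$
\mathbb E\Delta_t^2\le e^{C_qj^2\log(2jd)}\,j^j\Big(\frac{32j}n\Big)^j\sum_{t'\in\{1,\dots,n_0\}^j}\mathbb E\Delta_{t'}^2 .
$$
Sum over the $n^j$ values of $t$ and over the choices of $\psi$. By Cauchy–Binet, the sums of squared minors are $j!\,e_j(X_n)$ and $j!\,e_j(X_{n_0})$. The remaining factor $(32j^2)^j$ is absorbed into the exponential. ∎

**Proof of Theorem 2.** Put $\mu=n\lambda$ and $Z=\sum_{t=n_0}^{n-1}Y_t$. The numbers $\mu^{-j}e_j(X_n)/\det(I+X_n/\mu)$ form a probability distribution on $\{0,\dots,p\}$ with mean $d_{\rm eff}$. On $\mathcal E=\{d_{\rm eff}\le K\}$, at least half of its mass lies on $j\le2K$. By (2), on $\mathcal E$,
$$
Z\le\log2+\max_{1\le j\le2K}\log^+\frac{e_j(X_n)}{e_j(X_{n_0})}.
$$
We omit indices with $\mathbb Ee_j(X_{n_0})=0$, since Lemma 1 then gives $e_j(X_n)=0$ almost surely.

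Factor each ratio as
$$
\frac{e_j(X_n)}{\mathbb Ee_j(X_n)}\cdot\frac{\mathbb Ee_j(X_n)}{\mathbb Ee_j(X_{n_0})}\cdot\frac{\mathbb Ee_j(X_{n_0})}{e_j(X_{n_0})}.
$$
The expected $\log^+$ is at most one for the first factor, and at most $C_qj\log(2j)$ for the third by (4). Sum these two bounds over $j\le2K$, and bound the largest middle factor by Lemma 1. This gives $\mathbb E[Z\mathbf 1_{\mathcal E}]\le C_qK^2\log(2Kd)$.

By stochastic monotonicity,
$$
\mathbb P(Y_n>x)\le\frac1{n-n_0}\sum_{t=n_0}^{n-1}\mathbb P(Y_t>x)\le\mathbb P(\mathcal E^c)+\frac{\mathbb E[Z\mathbf 1_{\mathcal E}]}{(n-n_0)x}.
$$
Since $n-n_0\ge n/16$, the theorem follows. ∎

### A.5 The Square-Root Law

**Proof of Theorem 3.** It suffices to prove the bound with $\mathcal L$ replaced by each of its three entries.

*The entry $\log(1+1/\lambda)$.* Take $\mu=n\lambda>0$. By (2), stochastic monotonicity and Jensen's inequality,
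$$
n\,\mathbb EY_n\le\mathbb E\log\det(I+X_n/\mu)\le p\log(1+3/\lambda)\le3p\log(1+1/\lambda).
$$
Apply Markov's inequality.

*The entry $p$.* Apply Theorem 2 with $K=p$. This bound and the next are uniform in $\lambda>0$, so they extend to $\lambda=0$ by monotone convergence.

*The entry $pm/n$.* Put $m'=\max\{m,\lceil n/p\rceil\}$, so that $pm'/n\le2+pm/n$. If $m'>n/2$, the preceding case gives the bound. Otherwise let $B=\lfloor n/(2m')\rfloor$, which satisfies $n/(4m')\le B\le p/2$. Define
$$
J_k=\{n-(2k+1)m'+1,\dots,n-2km'\},\qquad S_k=\sum_{t\in J_k}r_tr_t^\top,\qquad0\le k<B .
$$
The blocks $J_0\cup\{n+1\},J_1,\dots,J_{B-1}$ are at successive distances $m'+1$. At a cost of $p\,\beta(m+1)$ in probability, we may take them to be independent.

With $\Lambda=n\lambda I+\sum_{k\ge1}S_k$,
$$
\ell_n(\lambda)\le r_{n+1}^\top(\Lambda+S_0)^{-1}r_{n+1}.
$$
Given $\Lambda$, the right side is the next-origin leverage for the polynomial map $\Lambda^{-1/2}\phi$, with sample size $m'$ and penalty $1/m'$. The corresponding effective dimension is $\operatorname{tr}\{S_0(\Lambda+S_0)^{-1}\}$. Since the $S_k$ are i.i.d., its unconditional mean is at most $p/B$.

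Take $K=\min\{p,2p/(B\delta)\}$. The effective dimension exceeds $K$ with probability at most $\delta/2$. Also
$$
1\le K\le\frac{8pm'}{n\delta}\le\frac{m'}{32}.
$$
Apply Theorem 2 conditionally on $\Lambda$ and average. With probability at least $1-\delta$ for the independent blocks,
$$
\log\{1+r_{n+1}^\top(\Lambda+S_0)^{-1}r_{n+1}\}\le\frac{2C_qK^2\log(2pd)}{m'\delta}\le\frac{128C_q}{\delta^3}\,\frac pn\,\frac{pm'}n\,\log(2pd).
$$
This is the required bound. ∎

**Proof of Corollary 2.** In both models $d\le p$. Under (a), $(p/n)(1+pm/n)\log p\to0$, so Theorem 3 applies with each fixed $\delta$.

Under (b), $\mathcal L=\min\{p,pm/n\}$ is at least a constant multiple of $\sqrt m$, and $\log n=O(\log p)$. Since $d\le\sqrt{2p}$, the respective hypotheses of Theorem 1 hold for large $p$. Moreover $p\mathcal L/n$ is bounded away from zero. ∎

**Proof of Proposition 1.** Keep only the times $n+1-i(m+1)\ge1$, $i\ge0$. Discarding the other rows can only increase the leverage. There remain at least $n/(m+1)$ i.i.d. vectors. Their ridge hat values are exchangeable and sum to at most $p$. Hence, for $\lambda>0$,
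$$
\mathbb E\frac{\ell_n(\lambda)}{1+\ell_n(\lambda)}\le\frac{p(m+1)}n .
$$
Letting $\lambda\downarrow0$ proves the first claim.

For the converse, let $U_{t,l}$ be independent uniform variables on $[0,1]$, and put
$$
g_{t,l}=\max_{0\le u<m}(U_{t-u,l}+\epsilon u),\qquad r_{t,l}=\exp(g_{t,l}/\epsilon^2).
$$
This sequence is bounded, stationary and $m$-dependent. Suppose that, for some $l$, the largest of $U_{2-m,l},\dots,U_{n+1,l}$ is among the last $m$. This event has probability
$$
1-\Big(\frac n{n+m}\Big)^p\ge1-e^{-pm/(n+m)}.
$$
On it, $g_{n+1,l}\ge\epsilon+\max_{1\le t\le n}g_{t,l}$ for all sufficiently small $\epsilon$. By (3), $\ell_n(0)\ge e^{2/\epsilon}/n$ for those $\epsilon$. Fatou's lemma, as $\epsilon\downarrow0$, completes the proof. ∎
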